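\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}

\title{Spatial Autoregression without Learning the Weights:\\
Root-$n$ Inference and a Sharp Signal-to-Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on a spatial autoregressive (SAR) coefficient from one cross section ordinarily requires a weights matrix $W$ that is either specified or regular enough to be learned. This paper shows that neither is necessary. Given a sparse candidate support and one independently assigned continuous regressor, I construct exact moment conditions that hold for every row-stochastic $W$ on that support. The weights may differ freely across links and depend arbitrarily on the disturbances. Under an overlap condition, a closed-form estimator is root-$n$ consistent and its confidence intervals are valid uniformly over all such weights, including at zero spatial dependence. With bounded disturbances, the regressor density may be unknown. I also determine exactly when the root-$n$ rate is attainable in the Gaussian model. On supports such as queen contiguity, and under spectral-norm stability, it is attainable if and only if the variance of the regressor's direct contribution exceeds the disturbance variance. Below this threshold every estimator loses a power of $\log n$, and a second closed-form estimator loses at most a power of $\log n$.

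\medskip
\noindent\textbf{Keywords:} Spatial autoregression; unknown spatial weights; endogenous spatial weights; incidental parameters; inverse density weighting; minimax rates.

\medskip
\noindent\textbf{JEL Codes:} C14, C21, C26, C31.
\end{abstract}

\section{Introduction}

A researcher who estimates the spatial autoregressive (SAR) model
\begin{equation}\label{eq:sar}
Y_i=\rho_0\sum_{j\in N_i}w_{ij}Y_j+\beta_0X_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
can often defend a list $N_i$ of possible neighbors. The relative weights $w_{ij}$ are much harder to defend, and estimates of $\rho_0$ depend on them. \citet{Lee2026} responds by treating the weights as a nuisance. That paper fixes the support, learns the weights as a smooth function of observed pair characteristics, and uses an orthogonal score for $\rho_0$. In its county-level application the estimate moves from about $0.70$ to about $0.20$ with no change of support.

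Robustness obtained by learning extends only to weights that can be learned. They must be determined by observed characteristics, the rule must be smooth relative to its dimension, and any endogeneity must be modeled. The theory in \citet{Lee2026} also keeps $\rho_0$ away from zero, where the rule is unidentified. This leaves a basic question open. Can one do inference on $\rho_0$ knowing \emph{only} the support and the row normalization? There are then typically more free weights than observations, and they cannot be estimated consistently.

I show that one can. Suppose that $X$ is continuous and randomly assigned, with densities $p_k$. For a symmetric kernel $K$ of fixed width, set
\begin{equation}\label{eq:intro}
\omega_i=\chi_i\prod_{k\in\{i\}\cup N_i}\frac{K(Y_k)}{p_k(X_k)},
\qquad
\widehat\rho=-\frac{\sum_i\omega_iX_i\sum_{j\in N_i}Y_j}{\sum_i\omega_iX_iY_i},
\end{equation}
where $\chi_i$ trims large regressor values outside the neighborhood. The map from local regressors to local outcomes is affine and invertible. Dividing by the regressor density therefore makes the local outcomes uniformly distributed, and multiplying by the kernel makes them independent draws from $K$. The unknown $W$ changes only the total mass. In the reweighted population it is as if the \emph{outcomes} had been randomized. A regression of $X_i$ on them has coefficients $1/\beta_0$ and $-\rho_0w_{ij}/\beta_0$, and summing over $j$ removes the weights.

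The paper has three main results. First, under an overlap condition, \eqref{eq:intro} is root-$n$ consistent and yields confidence intervals that are valid uniformly over all weights on the support (Theorem \ref{thm:main}). The disturbances may have arbitrary spatial dependence and arbitrary dependence on $W$. No pair characteristics, control function or sample splitting are used, and $\rho_0=0$ is an ordinary parameter value. Second, with bounded disturbances the regressor density can be replaced by a histogram, and any positive H\"older exponent suffices (Theorem \ref{thm:hist}).

Third, the need for overlap belongs to the problem and not just to this estimator (Theorem \ref{thm:sharp}). Consider the stable Gaussian model with $X_i\sim N(0,1)$, $\varepsilon_i\sim N(0,\sigma^2)$ and unrestricted weights on a queen-contiguity lattice. Then
\[
\text{$\rho_0$ is uniformly root-$n$ estimable}\quad\Longleftrightarrow\quad\beta_0^2>\sigma^2 .
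\]
A version of \eqref{eq:intro} with a wider window attains the rate everywhere above the threshold. Below it, the minimax mean squared error lies between $(\log n)^c/n$ and $(\log n)^C/n$ for constants $c,C>0$.

These results trade restrictions on $W$ for restrictions on one regressor, which must be independent of the weights and the disturbances and excluded from the neighbors' equations. The model is therefore not nested with that of \citet{Lee2026}, where regressors may affect the weights. The constants in my bounds can grow exponentially with the window size, and I make no claim about efficiency or finite-sample accuracy.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:frame} develops the model and the moment conditions. Section \ref{sec:asy} states the theorems, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\subsection{Related Literature}\label{sec:lit}

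\paragraph{Spatial autoregression with unknown weights.}
\citet{Pinkse2002}, \citet{Sun2016} and \citet{Gupta2026} estimate weights that are unknown functions of observed distances. \citet{QuLee2015} treat endogenous weights with a control function, and \citet{Lee2026} combines the two approaches. \citet{Niu2026} allow endogenous weights generated by a parametric kernel. Methods that avoid a weighting rule use replication, either over time \citep{dePaula2025} or over many small networks \citep{Lewbel2023}. The closest setting to mine is that of \citet{Hoshino2026}, who allows unrestricted errors in a known set of entries of $W$ in one cross section. That estimator reduces bias but generally converges to a pseudo-true value. \citet{Menzel2025} uses inverse probability weighting in a single equilibrium network to estimate average exposure effects, and relates them to weighted structural derivatives under further assumptions. I know of no earlier root-$n$ result for $\rho_0$ itself that is uniform over unrestricted weights in one cross section.

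\paragraph{Inverse density weighting and simultaneous equations.}
Division by the density of a large-support regressor is the device of \citet{Lewbel2000}. Changes of variables between instruments and outcomes underlie \citet{Matzkin2008} and \citet{BerryHaile2018}; the latter recover a Jacobian by integrating over the instruments. \citet{Masten2018} studies identification with random coefficients on endogenous variables. Those papers consider repeated draws of a fixed system. Here the change of variables is made locally within one large system, and the Jacobian is left as an unknown positive weight. Eliminating incidental parameters through exact moments is in the spirit of \citet{Bonhomme2012}. \citet{KhanTamer2010} show that the rates of inverse-weighted estimators depend on relative tails. Theorem \ref{thm:sharp} gives an exact boundary of this kind that applies to all estimators of $\rho_0$.

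\paragraph{Technical tools.}
The limit theory uses near-epoch dependence as in \citet{Jenish2012}, the characteristic-function method of \citet{Tikhomirov1980}, and a spatial HAC estimator \citep{Kelejian2007}. The lower bound uses the differential equations that \citet{John1938} found for integrals over lines, and a duality between estimation and two-prior testing of the kind studied by \citet{Polyanskiy2019}. Logarithmic losses also arise in estimating normal mixture densities at a point \citep{Kim2014}, and the estimator used below the threshold borrows the Fourier truncation from that literature.

\section{Theoretical Framework}\label{sec:frame}

\paragraph{Notation.}
The norms $\|\cdot\|$ and $\|\cdot\|_{\op}$ are the Euclidean and spectral norms. The norm $\|\cdot\|_\infty$ is the maximum norm of a vector and the maximum absolute row sum of a matrix. Sets used as subscripts select subvectors and submatrices. The letters $c,C$ denote positive constants that may change between lines. They depend on the constants in the assumptions and in the construction of $\omega_i$, but never on $n$, $i$, $\theta_0$ or $W_0$. Stochastic orders hold along every sequence of data-generating processes that satisfies the assumptions with common constants.

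\subsection{Cross-Sectional SAR Model}

The researcher observes $(Y_i,X_i)$ and a nonempty, nonrandom set $N_i\subset\{1,\dots,n\}\setminus\{i\}$ for each unit. Outcomes satisfy \eqref{eq:sar}. The matrix $W_0=[w_{ij}]$ is unobserved, and the target is $\theta_0=(\rho_0,\beta_0)'$. Let $d(i,j)$ be the path distance in the undirected graph that joins each $i$ to the members of $N_i$.

\begin{assumption}[Support and stability]\label{as:support}
For all $i$ and $r\ge0$, $|\{j:d(i,j)\le r\}|\le C_0(1+r)^{d_0}$. The matrix $W_0$ is \emph{admissible}: $w_{ij}\ge0$, $\sum_jw_{ij}=1$, and $w_{ij}=0$ for $j\notin N_i$. The parameter lies in $\Theta=[-\bar\rho,\bar\rho]\times[\beta_-,\beta_+]$, where $0<\bar\rho<1$ and $0<\beta_-<\beta_+<\infty$.
\end{assumption}

The growth condition holds when locations in a Euclidean space have bounded local density and candidate links have bounded length. Weights may be zero, so $N_i$ need only contain the true neighbors. With $M=(I-\rho_0W_0)^{-1}$, the Neumann series gives
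\begin{equation}\label{eq:decay}
Y=M(\beta_0X+\varepsilon),\qquad \|M\|_\infty\le\frac1{1-\bar\rho},\qquad |M_{jk}|\le\frac{\bar\rho^{\,d(j,k)}}{1-\bar\rho}.
\end{equation}

\begin{assumption}[Independent continuous regressor]\label{as:design}
The variables $X_1,\dots,X_n$ are independent of one another and of $\F=\sigma(W_0,\varepsilon)$. Each $X_k$ satisfies $E|X_k|\le C_0$ and has a density $p_k$ with $p_k\ge c_0$ on $[-c_0,c_0]$.
\end{assumption}

The joint law of $(W_0,\varepsilon)$ is not restricted here. The disturbance may contain an intercept, other covariates, common shocks, and the unobservables that determine the weights. If assignment depends on covariates, everything is read conditionally on them. The densities are treated as known until Section \ref{sec:hist}.

\subsection{Local Reweighting}

Let $S_i=\{i\}\cup N_i$. A \emph{window} for unit $i$ consists of a set $U_i$ with $S_i\subset U_i\subset\{k:d(i,k)\le R\}$ and of loadings $a_{ik}\in[0,\bar a]$, $k\in U_i$, that vanish on $S_i$. Windows are nonrandom, and $R$ and $\bar a$ are fixed. The \emph{basic window}, used in \eqref{eq:intro}, is $U_i=S_i$. Wider windows are needed only to reach the exact Gaussian threshold.

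Fix $L>0$ and a symmetric Lipschitz density $K$ on $\mathbb R$ supported in $[-1,1]$, with variance $\mu_K$. Define $Z_i=(Z_{ik})_{k\in U_i}$ and the weight $\omega_i$ by
\[
Z_{ik}=Y_k+a_{ik}X_k,\qquad
\chi_i=\Big(1-\frac1L\sum_{k\notin U_i}\bar\rho^{\,d(i,k)}|X_k|\Big)_+,\qquad
\omega_i=\chi_i\prod_{k\in U_i}\frac{K(Z_{ik})}{p_k(X_k)} .
\]
Writing $U=U_i$, equation \eqref{eq:decay} gives
\begin{equation}\label{eq:affine}
Z_i=J_iX_U+\beta_0M_{UU^c}X_{U^c}+(M\varepsilon)_U,\qquad J_i=\beta_0M_{UU}+\operatorname{diag}(a_{ik}).
\end{equation}

\begin{lemma}[Local change of variables]\label{lem:jac}
Under Assumptions \ref{as:support} and \ref{as:design}, $J_i$ is invertible, and
\[
\|J_i^{-1}\|_\infty\le\frac{2}{\beta_-(1-\bar\rho)},\qquad c\le|\det J_i|\le C,\qquad E\chi_i\ge c .
\]
Let $\xi_i=-J_i^{-1}(M\varepsilon)_{U_i}$. There is a constant $C_1$, depending only on $(\bar\rho,\beta_\pm,R,L)$, such that $\chi_i>0$ and $\|Z_i\|_\infty\le1$ imply $\|X_{U_i}-\xi_i\|_\infty\le C_1$.
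\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{ap:jac}.

The vector $\xi_i$ is the local assignment that offsets the disturbances. The next assumption requires that assignments near it are not too rare.

\begin{assumption}[Overlap]\label{as:overlap}
For some $\delta\in(0,1]$ there are $\F$-measurable variables $\Xi_i$ with $E\Xi_i\le C_2$ such that
\[
(1+|x_i|)^{2+\delta}\prod_{k\in U_i}p_k(x_k)^{-1-\delta}\le\Xi_i
\qquad\text{whenever }\|x-\xi_i\|_\infty\le C_1 .
\]
\end{assumption}

\begin{proposition}[Primitive conditions for overlap]\label{pr:overlap}
Let Assumptions \ref{as:support} and \ref{as:design} hold. Assumption \ref{as:overlap} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The window is arbitrary, $\|\varepsilon\|_\infty\le\bar\varepsilon$, and $p_k\ge c_0$ on $[-L_0,L_0]$, where $L_0=C_1+2\bar\varepsilon/\{\beta_-(1-\bar\rho)^2\}$.
\item[(ii)] The window is basic, $|S_i|\le m$, $p_k(x)\ge c_0(1+|x|)^{-b}$ on $\mathbb R$, and $\max_iE|\varepsilon_i|^q\le C_0$ for some $q>2+bm$.
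\item[(iii)] The regressors are standard normal, $\|\rho_0W_0\|_{\op}\le\bar\rho$, and $\varepsilon=\mu+\zeta$, where $\|\mu\|_\infty\le\bar\varepsilon$ and
\[
E[e^{u'\zeta}\mid W_0]\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u\in\mathbb R^n,\qquad \beta_0/\sigma\ge\lambda>1 .
\]
The window is $U_i=\{k:d(i,k)\le R\}$, with $a_{ik}=a_0\bar\rho^{-2d(i,k)}$ outside $S_i$, for constants $a_0$ and $R$ that depend only on $(\lambda,\bar\rho,\beta_\pm)$.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix \ref{ap:overlap}.

Cases (i) and (ii) cover every admissible $W_0$ and every form of dependence between $W_0$ and $\varepsilon$. In case (iii), the loadings release the outcomes gradually with distance from $i$. This prevents disturbances outside the neighborhood from inflating the variance of $\xi_i$. The spectral-norm condition is automatic for doubly stochastic weights.

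\subsection{Identification}

Define the observable quantities
\[
D_i=\omega_iX_iY_i,\qquad
F_i=\omega_i\begin{pmatrix}-X_i\sum_{j\in N_i}Y_j\\ Y_i^2\end{pmatrix},\qquad
\psi_i(\theta)=F_i-\theta D_i .
\]

\begin{proposition}[Exact moments for arbitrary weights]\label{pr:moment}
Under Assumptions \ref{as:support}--\ref{as:overlap}, for every $i$ and $\theta$,
\[
E[\psi_i(\theta)\mid\F,X_{U_i^c}]=\frac{\mu_K\chi_i}{\beta_0|\det J_i|}\,(\theta_0-\theta).
\]
In particular, $E[\psi_i(\theta_0)\mid\F]=0$ and $c\le E[D_i\mid\F]\le C$.
\end{proposition}
\noindent\textbf{Proof.} See Appendix \ref{ap:moment}.

Neyman orthogonality makes a moment insensitive to the weights to first order. This moment is zero at all admissible weights simultaneously, unit by unit and in finite samples. Its slope in $\theta$ is bounded away from zero, so no rank condition is needed, even at $\rho_0=0$.

\section{Asymptotics}\label{sec:asy}

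\subsection{Uniform Root-$n$ Inference}

Let $\bar D=n^{-1}\sum_iD_i$ and $r_n=\lceil\log^2n\rceil$, and define
\[
\widehat\theta=\frac{\sum_iF_i}{\sum_iD_i},\qquad
\widehat\Omega=\frac1n\sum_{i,j:\,d(i,j)\le2r_n}\psi_i(\widehat\theta)\psi_j(\widehat\theta)' .
\]
Ratios with zero denominator are set to zero. For a fixed contrast $v\neq0$, let $\widehat s^{\,2}=\max\{v'\widehat\Omega v,1/\log n\}$. With $z_{1-\alpha/2}$ the standard normal quantile, the confidence interval is
\[
\mathrm{CI}_n=\Big[v'\widehat\theta\pm\frac{z_{1-\alpha/2}\,\widehat s}{\sqrt n\,|\bar D|}\Big].
\]

\begin{theorem}[Inference uniformly over all weights]\label{thm:main}
Let $\mathcal P_n$ be the set of all data-generating processes that satisfy Assumptions \ref{as:support}--\ref{as:overlap} with given constants. Put $\phi_i=\psi_i(\theta_0)$, $H_n=E[\bar D\mid\F]\in[c,C]$ and $\Omega_n=\operatorname{Var}(n^{-1/2}\sum_i\phi_i\mid\F)$.
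\begin{enumerate}
\item[(i)] The projection of $\widehat\theta$ onto $\Theta$ has mean squared error at most $C/n$ throughout $\mathcal P_n$.
\item[(ii)] Along every sequence $P_n\in\mathcal P_n$,
\[
\sqrt n(\widehat\theta-\theta_0)=H_n^{-1}\frac1{\sqrt n}\sum_i\phi_i+o_p(1)=O_p(1).
\]
If $v'\Omega_nv$ exceeds a positive constant with probability tending to one, then $\sqrt n\,\bar D\,v'(\widehat\theta-\theta_0)/\widehat s\xrightarrow{d}N(0,1)$.
\item[(iii)] With or without that condition, $\mathrm{CI}_n$ has length $O_p(n^{-1/2})$ and
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P(v'\theta_0\in\mathrm{CI}_n)\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{ap:main}.

The weights may depend on unobserved characteristics, vary discontinuously, or be chosen by an adversary who sees $\varepsilon$. The disturbances need no mixing condition, because the limit theory is conditional on $\F$.

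\subsection{Unknown Regressor Density}\label{sec:hist}

Suppose that the $X_k$ share an unknown density $p$. Partition $\mathbb R$ into bins of width $h=n^{-\gamma}$, and let $b(x)$ be the bin containing $x$. Replace each $p_k$ by the histogram $\widehat p(x)=(nh)^{-1}\sum_k1\{X_k\in b(x)\}$ in the definitions of $\bar D$ and $\widehat\theta$, and call the resulting score $\widehat\psi_i(\theta)$. In $\widehat\Omega$, replace $\psi_i(\widehat\theta)$ by $\widehat\psi_i(\widehat\theta)-\widehat\Gamma(X_i)$, where
\[
\widehat\Gamma(x)=\frac{\sum_j\sum_{k\in U_j}\widehat\psi_j(\widehat\theta)\,1\{X_k\in b(x)\}}{\sum_k1\{X_k\in b(x)\}} .
\]

\begin{theorem}[Estimated density]\label{thm:hist}
Let Assumptions \ref{as:support} and \ref{as:design} hold with $p_k=p$, and let $\|\varepsilon\|_\infty\le\bar\varepsilon$. Suppose that on $[-L_0-1,L_0+1]$ the density satisfies $c_0\le p\le C_0$ and $|p(x)-p(\tilde x)|\le C_0|x-\tilde x|^\vartheta$ for some $\vartheta\in(0,1]$. If $1/(2+2\vartheta)<\gamma<1/2$, then parts (ii) and (iii) of Theorem \ref{thm:main} hold uniformly over this class, with $\phi_i$ given by \eqref{eq:phi}.
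\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{ap:hist}.

The only function estimated is thus a univariate density, however many characteristics determine the weights.

\subsection{The Sharp Signal-to-Noise Threshold}

For $\lambda>0$, let $\mathcal G_n(\lambda)$ be the model \eqref{eq:sar} with
\[
X\sim N(0,I_n),\qquad \varepsilon\sim N(0,\sigma^2I_n)\ \text{independent of }X,\qquad \beta_0/\sigma=\lambda .
\]
Here $\theta_0$ ranges over $\Theta$, and $W_0$ ranges over all nonrandom admissible matrices with $\|\rho_0W_0\|_{\op}\le\bar\rho$. Define the minimax risk over all estimators by
\[
\mathcal R_n(\lambda)=\inf_{\widetilde\rho}\ \sup_{P\in\mathcal G_n(\lambda)}E_P(\widetilde\rho-\rho_0)^2 .
\]

\begin{theorem}[Root-$n$ estimation is possible if and only if $\lambda>1$]\label{thm:sharp}
Let the support satisfy Assumption \ref{as:support}. Suppose that the units can be partitioned into groups of four in which each member is a candidate neighbor of the other three. Then, for large $n$ and with constants depending on $\lambda$,
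\begin{align*}
c\le n\mathcal R_n(\lambda)&\le C &&\text{if }\lambda>1,\\
n\mathcal R_n(\lambda)\to\infty\quad\text{and}\quad n\mathcal R_n(\lambda)&\le(\log n)^C &&\text{if }\lambda=1,\\
(\log n)^c\le n\mathcal R_n(\lambda)&\le(\log n)^C &&\text{if }\lambda<1 .
\end{align*}
The upper bounds do not require the partition.
\end{theorem}
\noindent\textbf{Proof.} See Appendices \ref{ap:upper} and \ref{ap:lower}.

A queen-contiguity lattice with even side lengths has such a partition into $2\times2$ squares. The lower bounds are local. They arise at every $\rho_0$ with $0<|\rho_0|<\bar\rho$, from weights in an arbitrarily small fixed neighborhood of equal weights within groups.

Taken with Proposition \ref{pr:overlap}(iii), the theorem locates the difficulty. Above the threshold, the root-$n$ rate survives any bounded endogenous component in the disturbances. At or below it, the rate fails even for exogenous weights and independent normal disturbances. The exact power of $\log n$ is not determined here.

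\section{Conclusion}\label{sec:con}

The SAR coefficient can be estimated from one cross section without specifying or learning the weights. A sparse candidate support and one independent continuous regressor with enough overlap give exact moments and uniformly valid root-$n$ inference. In the Gaussian model, the root-$n$ rate is available exactly when the direct signal variance exceeds the noise variance, and the loss otherwise is at most a power of $\log n$. The choice of kernel and window for efficiency, supports of growing degree, and discrete regressors remain to be studied.

\appendix
\section{Appendix}

Throughout, $\ell_n$ denotes a quantity bounded by $C(\log n)^C$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\subsection{Proof of Lemma \ref{lem:jac}}\label{ap:jac}

\noindent\textbf{Proof idea.} Eliminating the units outside the window preserves diagonal dominance.

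Write $U=U_i$, $V=U^c$, $W=W_0$ and $a=\operatorname{diag}(a_{ik})$. The Schur complement formula gives $(M_{UU})^{-1}=I-P$, where
\[
P=\rho_0W_{UU}+\rho_0W_{UV}(I-\rho_0W_{VV})^{-1}\rho_0W_{VU}.
\]
Entrywise, $|\rho_0|W_{VU}\mathbf 1\le(I-|\rho_0|W_{VV})\mathbf 1$, and the nonnegative matrix $(I-|\rho_0|W_{VV})^{-1}$ dominates $(I-\rho_0W_{VV})^{-1}$ in absolute value. Hence $\|(I-\rho_0W_{VV})^{-1}\rho_0W_{VU}\|_\infty\le1$ and $\|P\|_\infty\le\bar\rho$. The factorization
\[
J_i=M_{UU}\{I-Pa(\beta_0I+a)^{-1}\}(\beta_0I+a)
\]
now gives invertibility and the bound on $\|J_i^{-1}\|_\infty$. Since $|U|$ and $\|J_i\|_\infty$ are bounded, the determinant bounds follow.

If $\chi_i>0$, then \eqref{eq:decay} and $d(j,k)\ge d(i,k)-R$ for $j\in U$ give $\|M_{UV}X_V\|_\infty\le L\bar\rho^{-R}/(1-\bar\rho)$. Solving \eqref{eq:affine} for $X_U$ proves the last claim with
\[
C_1=\frac{2}{\beta_-(1-\bar\rho)}\Big(1+\frac{\beta_+L\bar\rho^{-R}}{1-\bar\rho}\Big).
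\]

By polynomial growth there is a fixed $r$ with $\sum_{d(i,k)>r}\bar\rho^{\,d(i,k)}E|X_k|\le L/8$. The corresponding random sum is at most $L/4$ with probability at least $1/2$. Independently, the boundedly many $|X_k|$ with $d(i,k)\le r$ sum to at most $L/4$ with probability at least $c$, because $p_k\ge c_0$ near zero. On both events $\chi_i\ge1/2$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:overlap}}\label{ap:overlap}

\noindent\textbf{Proof idea.} Each case bounds the offsetting assignment $\xi_i$. In case (iii), a weighted quadratic-form inequality shows that $\varepsilon\mapsto\beta_0\xi_i$ is almost a contraction.

In case (i), Lemma \ref{lem:jac} and \eqref{eq:decay} give $\|\xi_i\|_\infty\le L_0-C_1$, so $\Xi_i$ can be taken constant. In case (ii), take $\Xi_i=C(1+\|\xi_i\|_\infty)^{2+\delta+(1+\delta)bm}$, with $\delta$ small enough that the exponent is at most $q$. Since $\|\xi_i\|_\infty\le C\sum_k\bar\rho^{\,d(i,k)}|\varepsilon_k|$, Minkowski's inequality bounds $E\Xi_i$.

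In case (iii), let $U=U_i$ and $A=\beta_0J_i^{-1}M_{U\cdot}$, so that $\xi_i=-A\varepsilon/\beta_0$. I first show that for any $\eta>0$ one can choose $a_0$ and $R$ so that
\begin{equation}\label{eq:contr}
\|A\|_{\op}\le1+\eta .
\end{equation}
Given $e\in\mathbb R^n$, let $v_U=-Ae$, $v_{U^c}=0$ and $y=M(v+e)$. The definition of $A$ gives $y_k=-a_{ik}v_k/\beta_0$ for $k\in U$. Let $H$ be diagonal with entries
\[
h_k=(a_0/\beta_0)\,\bar\rho^{-2\min\{d(i,k),R\}},\qquad k=1,\dots,n .
\]
Set $\tilde y_k=-h_kv_k$ on $U$ and $\tilde y_k=y_k$ outside $U$. Thus $\tilde y$ differs from $y$ only on $S_i$, where $y$ vanishes. Put $u=H^{-1}\tilde y$. Then $u=-v+r_1$ with $r_1$ supported outside $U$, and $(I-\rho_0W_0)\tilde y=v+e+r_2$, where
\[
\|r_1\|\le\frac{\beta_+\bar\rho^{2R}}{a_0(1-\bar\rho)}(\|v\|+\|e\|),\qquad
\|r_2\|\le\frac{2a_0}{\beta_-\bar\rho^2}\|v\| .
\]
Whenever $w_{jk}>0$ we have $(h_k/h_j)^{1/2}\le1/\bar\rho$. Because $W_0$ is nonnegative, it follows that $\|\rho_0H^{-1/2}W_0H^{1/2}\|_{\op}\le\|\rho_0W_0\|_{\op}/\bar\rho\le1$. With $z=H^{-1/2}\tilde y$,
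\[
0\le z'(I-\rho_0H^{-1/2}W_0H^{1/2})z=u'(I-\rho_0W_0)\tilde y=u'(-u+e+r_1+r_2).
\]
Therefore $\|v\|\le\|u\|\le\|e\|+\|r_1\|+\|r_2\|$. Choosing $a_0$ small and then $R$ large proves \eqref{eq:contr}.

Since $\|A\mu\|_\infty\le C$, every $x$ in Assumption \ref{as:overlap} has $\|x\|\le\|A\zeta\|/\beta_0+C$. So we may take $\Xi_i=C\exp(t\|A\zeta\|^2/2)$ with $t=(1+2\delta)/\beta_0^2$. For an independent $g\sim N(0,I_{|U|})$,
\[
Ee^{t\|A\zeta\|^2/2}=Ee^{\sqrt t\,g'A\zeta}\le Ee^{t\sigma^2(1+\eta)^2\|g\|^2/2}
\le\Big(1-\frac{(1+2\delta)(1+\eta)^2}{\lambda^2}\Big)^{-|U|/2},
\]
where $\delta$ and $\eta$ are small enough that the last base is positive. This is possible because $\lambda>1$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:moment}}\label{ap:moment}

\noindent\textbf{Proof idea.} The density cancels, and an affine change of variables leaves a product of kernels.

Condition on $(\F,X_{U_i^c})$, and assume $\chi_i>0$, since otherwise both sides vanish. The conditional density of $X_{U_i}$ is $\prod_kp_k$. By Lemma \ref{lem:jac} and Assumption \ref{as:overlap}, it is positive wherever $\prod_kK(Z_{ik})\neq0$. Hence \eqref{eq:affine} gives, for any polynomial $g$,
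\[
E[\omega_ig(Z_i)\mid\F,X_{U_i^c}]=\frac{\chi_i}{|\det J_i|}\int g(z)\prod_{k\in U_i}K(z_k)\,dz .
\]
On $S_i$ we have $Z_{ik}=Y_k$, so the structural equation reads
\[
X_i=\beta_0^{-1}\Big(Z_{ii}-\rho_0\sum_{k\in N_i}w_{ik}Z_{ik}-\varepsilon_i\Big).
\]
Under the product kernel the coordinates are independent, with mean zero and variance $\mu_K$. Put $m_i=\mu_K\chi_i/|\det J_i|$. The conditional means of $\omega_iY_i^2$, $\omega_iX_iY_i$ and $\omega_iX_iY_j$, $j\in N_i$, are then $m_i$, $m_i/\beta_0$ and $-m_i\rho_0w_{ij}/\beta_0$. Since $\sum_jw_{ij}=1$, the conditional mean of $F_i$ is $\theta_0m_i/\beta_0$. The bounds on $E[D_i\mid\F]$ follow from Lemma \ref{lem:jac}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

\noindent\textbf{Proof idea.} Conditional on $\F$, each score is exponentially close to a function of nearby independent regressors. A normal approximation with polynomial error then permits studentization.

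Let $\F_i^r=\sigma(\F,X_k:d(i,k)\le r)$. Call a scalar array $(\zeta_i)$ \emph{local} if, for some fixed $q\in(2,3]$ and all $i$ and $r$,
\[
\|\zeta_i\|_q\le C,\qquad\|\zeta_i-E[\zeta_i\mid\F_i^r]\|_q\le Ce^{-cr}.
\]
Centering at $E[\zeta_i\mid\F]$ preserves this property. Write $\iota=\sqrt{-1}$.

\begin{lemma}\label{lem:clt}
Let $(\zeta_i)$ be local with $E[\zeta_i\mid\F]=0$. Put $T=n^{-1/2}\sum_i\zeta_i$, $s^2=E[T^2\mid\F]$ and $V=n^{-1}\sum_{d(i,j)\le2r_n}\zeta_i\zeta_j$. Then
\[
Es^2\le C,\qquad E|V-s^2|\le Cn^{-c},\qquad
E\sup_{|u|\le\log n}\big|E[e^{\iota uT}\mid\F]-e^{-u^2s^2/2}\big|\le Cn^{-c}.
\]
\end{lemma}

\begin{proof}
The fields $\F_i^r$ and $\F_j^r$ are independent given $\F$ when $d(i,j)>2r$. Thus $|E\zeta_i\zeta_j|\le Ce^{-cd(i,j)}$, and polynomial growth gives the first claim.

Replacing each $\zeta_i$ by $E[\zeta_i\mid\F_i^{r_n}]$ changes $T$ in $L^2$, and $V$ and $s^2$ in $L^1$, by $O(n^{-1})$. So assume that $\zeta_i$ is $\F_i^{r_n}$-measurable. Let $\eta_i=\sum_{j:d(i,j)\le2r_n}\zeta_j$. Then $V=n^{-1}\sum_i\zeta_i\eta_i$ and $E[V\mid\F]=s^2$. Each $\zeta_i\eta_i$ is $\F_i^{3r_n}$-measurable, with $L^{q/2}$ norm at most $\ell_n$. Greedy coloring splits the units into $\ell_n$ classes within which all distances exceed $6r_n$. For independent centered variables and $1\le t\le2$, \citet{vonBahr1965} show that $E|\sum_iV_i|^t\le2\sum_iE|V_i|^t$. Applying this conditionally in each class gives $\|V-s^2\|_{q/2}\le\ell_nn^{2/q-1}$.

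Let $f(u)=E[e^{\iota uT}\mid\F]$. Given $\F$, the variable $\zeta_i$ is centered and independent of $T-\eta_i/\sqrt n$, so
\[
f'(u)=\frac{\iota}{\sqrt n}\sum_iE\big[\zeta_ie^{\iota uT}(1-e^{-\iota u\eta_i/\sqrt n})\mid\F\big].
\]
The inequality $|1-e^{-\iota z}-\iota z|\le2|z|^{q-1}$ yields
\[
|f'(u)+us^2f(u)|\le|u|\,E\big[|V-s^2|\mid\F\big]+2|u|^{q-1}n^{-q/2}\sum_iE\big[|\zeta_i||\eta_i|^{q-1}\mid\F\big].
\]
Solving this differential inequality with $f(0)=1$ bounds $|f(u)-e^{-u^2s^2/2}|$ by $|u|$ times its right side. At $|u|=\log n$, that bound has expectation at most $\ell_n(n^{2/q-1}+n^{1-q/2})$.
\end{proof}

\paragraph{The scores are local.}
Let $\zeta_i$ be $D_i$ or a coordinate of $F_i$. It is the product of $\chi_i$, a bounded Lipschitz function of $Z_i$, and either $X_i/\prod_kp_k(X_k)$ or $1/\prod_kp_k(X_k)$. Therefore $|\zeta_i|\le C\mathcal E_i$, where
\[
\mathcal E_i=\frac{(1+|X_i|)\,1\{\chi_i>0,\ \|Z_i\|_\infty\le1\}}{\prod_{k\in U_i}p_k(X_k)} .
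\]
Integrating over the cube in Lemma \ref{lem:jac} gives $E\mathcal E_i^{2+\delta}\le(2C_1)^{|U_i|}E\Xi_i\le C$.

For $r\ge R$, redraw independently all $X_k$ with $d(i,k)>r$, and mark the resulting quantities by a star. By \eqref{eq:decay}, both $Z_i$ and $\chi_i$ change by at most $C\Delta$, where
\[
\Delta=\sum_{d(i,k)>r}\bar\rho^{\,d(i,k)}|X_k-X_k^*|,\qquad E\Delta\le Ce^{-cr}.
\]
Since $X_{U_i}$ is unchanged, $|\zeta_i-\zeta_i^*|\le C(\mathcal E_i+\mathcal E_i^*)\min(1,\Delta)$. H\"older's inequality gives $\|\zeta_i-\zeta_i^*\|_{2+\delta/2}\le Ce^{-cr}$. By Jensen's inequality, $(\zeta_i)$ is local.

\paragraph{Rates.}
Lemma \ref{lem:clt} and Proposition \ref{pr:moment} give $E\|n^{-1}\sum_i\phi_i\|^2\le C/n$ and $E(\bar D-H_n)^2\le C/n$. Thus $P(\bar D<H_n/2)\le C/n$. Outside that event,
\[
\bar D(\widehat\theta-\theta_0)=n^{-1}\sum_i\phi_i .
\]
This proves the expansion in (ii), and it proves (i) because $\Theta$ is convex and bounded.

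\paragraph{Studentization.}
Apply Lemma \ref{lem:clt} to $\zeta_i=v'\phi_i$. Since $\psi_i(\widehat\theta)-\phi_i=-(\widehat\theta-\theta_0)D_i$,
\begin{equation}\label{eq:repl}
n^{-1}\sum_i\|\psi_i(\widehat\theta)-\phi_i\|^2=O_p(n^{-c}).
\end{equation}
Each unit enters at most $\ell_n$ terms of $\widehat\Omega$. By Cauchy--Schwarz, $v'\widehat\Omega v=s^2+O_p(n^{-c})$. Let $\tilde s^2=\max\{s^2,1/\log n\}$, which is $\F$-measurable, and let $\varrho_n=s^2/\tilde s^2\in[0,1]$. Then $\widehat s/\tilde s\xrightarrow{p}1$, and for each fixed $u$,
\[
Ee^{\iota uT/\tilde s}-Ee^{-u^2\varrho_n/2}\to0 .
\]
Every subsequence therefore has a further subsequence along which $T/\widehat s\xrightarrow{d}\sqrt\varrho\,N$, with $N$ standard normal and independent of $\varrho\in[0,1]$. When $\bar D\ne0$, coverage is the event $|T|\le z_{1-\alpha/2}\widehat s$. The sequence $P_n$ was arbitrary and $\widehat s=O_p(1)$, so (iii) follows. Under the variance condition in (ii), $\varrho=1$. \hfill$\square$

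\subsection{Proof of Theorem \ref{thm:hist}}\label{ap:hist}

\noindent\textbf{Proof idea.} Averaging the density within bins creates a bias of only $h^{1+\vartheta}$. The sampling error in the bin counts contributes one additional linear term.

Only the $O(1/h)$ bins that meet $[-L_0,L_0]$ enter nonzero scores, and sums over $b$ below run over these bins. Let $\pi_b=P(X_1\in b)\asymp h$, let $\widehat\pi_b$ be its sample analogue, and put $\delta_b=\widehat\pi_b/\pi_b-1$. Then $E\delta_b^2\le C/(nh)$, and Bernstein's inequality gives $\max_b\delta_b^2=O_p(\log n/(nh))$. The conditions on $\gamma$ imply
\[
h^{1+\vartheta}+\ell_n/(nh)=O(n^{-1/2-c}).
\]
Let $\bar p=\pi_b/h$ on bin $b$, and let $\bar\psi_i$ be $\psi_i(\theta_0)$ computed with $\bar p$. Its coordinates are bounded and local.

\paragraph{Bias.}
Given $(\F,X_{U_i^c})$, write $\psi_i(\theta_0)=g(X_{U_i})/\prod_kp(X_k)$. The function $g$ is uniformly Lipschitz and supported in $[-L_0,L_0]^{U_i}$, and $\int g=0$ by Proposition \ref{pr:moment}. The conditional mean of $\bar\psi_i$ is thus
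\[
\int g(x)\Big\{\prod_k(p/\bar p)(x_k)-1\Big\}dx .
\]
The function $p/\bar p-1$ is $O(h^\vartheta)$ and integrates to zero on every bin. Telescope the product, and in each term subtract from $g$ its value at the bin midpoint in the relevant coordinate. This gives $\|E[\bar\psi_i\mid\F]\|\le Ch^{1+\vartheta}$.

\paragraph{Expansion.}
Let $G_b=n^{-1}\sum_i\sum_{k\in U_i}\bar\psi_i1\{X_k\in b\}$ and $\Gamma_b=E[G_b\mid\F]/\pi_b$, so that $\|\Gamma_b\|\le C$. The summands of $G_b$ are local and have second moments $O(h)$. Approximating them at radius $r_n$ gives
\begin{equation}\label{eq:Gb}
E\|G_b-\pi_b\Gamma_b\|^2\le\ell_nh/n .
\end{equation}
Since $\widehat\psi_i(\theta_0)=\bar\psi_i\prod_{k\in U_i}(1+\delta_{b(X_k)})^{-1}$,
\[
\frac1n\sum_i\widehat\psi_i(\theta_0)=\frac1n\sum_i\bar\psi_i-\sum_b\delta_bG_b+O_p\Big(\frac{\log n}{nh}\Big).
\]
By Cauchy--Schwarz and \eqref{eq:Gb}, $E\sum_b|\delta_b|\,\|G_b-\pi_b\Gamma_b\|\le\ell_n/(nh)$. So $\sum_b\delta_bG_b$ may be replaced by $\sum_b(\widehat\pi_b-\pi_b)\Gamma_b$. Let $\Gamma(x)=\Gamma_{b(x)}$ on the relevant bins and $\Gamma(x)=0$ elsewhere, and define
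\begin{equation}\label{eq:phi}
\phi_i=\bar\psi_i-\Gamma(X_i)-E[\bar\psi_i-\Gamma(X_i)\mid\F].
\end{equation}
This array is local and conditionally centered, and
\[
n^{-1/2}\sum_i\widehat\psi_i(\theta_0)=n^{-1/2}\sum_i\phi_i+O_p(n^{-c}).
\]
Also, $p/\widehat p=1+O_p(n^{-c})$ uniformly on the relevant bins. The feasible denominator is therefore $H_n+O_p(n^{-c})$, and the linear expansion of $\widehat\theta$ follows.

\paragraph{Variance estimation.}
We have $\max_i\|\widehat\psi_i(\widehat\theta)-\bar\psi_i\|=O_p(n^{-c})$. Each unit belongs to boundedly many windows, so $\widehat\Gamma=G_b/\widehat\pi_b+O_p(n^{-c})$ on bin $b$, uniformly in $b$. By \eqref{eq:Gb}, with probability tending to one,
\[
\sum_b\widehat\pi_b\|G_b/\widehat\pi_b-\Gamma_b\|^2\le C\sum_b\big(h^{-1}\|G_b-\pi_b\Gamma_b\|^2+h\delta_b^2\big)=O_p\big(\ell_n/(nh)\big).
\]
The centering term in \eqref{eq:phi} is $O(h^{1+\vartheta})$, because $E[\Gamma(X_i)\mid\F]=n^{-1}\sum_j|U_j|E[\bar\psi_j\mid\F]$. Hence \eqref{eq:repl} holds for $\widehat\psi_i(\widehat\theta)-\widehat\Gamma(X_i)$. The studentization argument of Appendix \ref{ap:main} now applies, since an $O_p(n^{-c})$ remainder is negligible relative to $\widehat s\ge(\log n)^{-1/2}$. \hfill$\square$

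\subsection{Proof of Theorem \ref{thm:sharp}: Upper Bounds}\label{ap:upper}

\noindent\textbf{Proof idea.} Above the threshold, use Theorem \ref{thm:main}. For general $\lambda$, normality makes the regression of $X$ on $Y$ linear, and a Fourier kernel isolates its coefficients.

For $\lambda>1$, Proposition \ref{pr:overlap}(iii) and Theorem \ref{thm:main}(i) give $\mathcal R_n(\lambda)\le C/n$.

Now let $\lambda>0$ be arbitrary. Since $(I-\rho_0W_0)Y=\beta_0X+\varepsilon$,
\[
E[X\mid Y]=b_0(I-\rho_0W_0)Y,\qquad b_0=\beta_0/(\beta_0^2+\sigma^2).
\]
The eigenvalues of $\Sigma_i=\operatorname{Var}(Y_{S_i})$ lie in $[c,C]$, because $\|\rho_0W_0\|_{\op}\le\bar\rho$. For $j\in S_i$, define
\[
\Psi_{ij}=\int_{[-\log n,\log n]^{S_i}}t_j\sin(t'Y_{S_i})\,dt,\qquad
\widetilde\rho=-\frac{\sum_iX_i\sum_{j\in N_i}\Psi_{ij}}{\sum_iX_i\Psi_{ii}} .
\]
For $k\in S_i$, $E[Y_k\sin(t'Y_{S_i})]=-\partial_{t_k}e^{-t'\Sigma_it/2}$. Extending the integral to $\mathbb R^{S_i}$ and integrating by parts gives
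\[
E[Y_k\Psi_{ij}]=\gamma_i1\{j=k\}+O(e^{-c\log^2n}),\qquad\gamma_i=\int e^{-t'\Sigma_it/2}dt\in[c,C].
\]
Up to $O(1/n)$, therefore, $E[X_i\Psi_{ii}]=b_0\gamma_i$ and $E[X_i\sum_{j\in N_i}\Psi_{ij}]=-\rho_0b_0\gamma_i$.

Each $\Psi_{ij}$ and its gradient in $Y_{S_i}$ are bounded by $\ell_n$. Each unit belongs to boundedly many $S_i$. Moreover, $Y$ is a linear function of the standard normal vector $(X,\varepsilon/\sigma)$, with bounded operator norm. The Gaussian Poincar\'e inequality, $\operatorname{Var}f\le E\|\nabla f\|^2$, then bounds the variances of both sums in $\widetilde\rho$ by $n\ell_n$. The ratio argument used for Theorem \ref{thm:main}(i) shows that the projection of $\widetilde\rho$ onto $[-\bar\rho,\bar\rho]$ has mean squared error at most $\ell_n/n$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}: Lower Bounds}\label{ap:lower}

\noindent\textbf{Proof idea.} Take a square-integrable moment whose mean does not depend on the weights. A differential identity shows that its normalized sensitivity to $\rho$ is constant along certain unbounded lines of matrices. When $\lambda\le1$, that sensitivity tends to zero at infinity, so it is zero. A quantitative version and duality then produce a mixture of weights that imitates a change in $\rho$.

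\paragraph{Step 1: the submodel.}
Fix $\rho_*$ with $0<|\rho_*|<\bar\rho$ and $\beta_*\in(\beta_-,\beta_+)$. For $\rho$ near $\rho_*$, set $\beta=\beta_*(1-\rho)/(1-\rho_*)$ and $\sigma=\beta/\lambda$. Use weights that are block diagonal over the groups of four, and multiply the outcomes by the constant $(1-\rho_*)/\beta_*$. Within a group,
\[
BY=X+e,\qquad B=I+\kappa(I-W),\qquad\kappa=\frac{\rho}{1-\rho},\qquad e\sim N(0,\lambda^{-2}I_4).
\]
Let $p$ and $f$ be the densities of $X$ and $e$ on $\mathbb R^4$. The density of one group is
\[
Q(\kappa,W)=\det(B)\,G(B),\qquad G(B)(x,y)=p(x)f(By-x).
\]
Let $W_*=(\mathbf 1\mathbf 1'-I)/3$, and let $\kappa_*$, $B_*$ and $q_*=Q(\kappa_*,W_*)$ correspond to $(\rho_*,W_*)$. Let $\mathcal T$ be the space of real $4\times4$ matrices with zero diagonal and zero row sums. Let $\mathcal V$ be a small closed ball around $W_*$ in $W_*+\mathcal T$. Since $\|W_*\|_{\op}=1$, all blocks in $\mathcal V$ are allowed in $\mathcal G_n(\lambda)$ for $\rho$ near $\rho_*$.

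Let $\mathcal H$ be the Hilbert space with norm $\|g\|_{\mathcal H}^2=\int|g|^2/q_*$. Its dual is $L^2(q_*)$ under the pairing $\int\varphi g$. Put $\dot Q=\partial_\kappa Q(\kappa_*,W_*)$ and
\[
\varpi(t)=\sup\Big\{\Big|\int\varphi\dot Q\Big|:\ \int\varphi^2q_*\le1,\ \ \sup_{W\in\mathcal V}\Big|\int\varphi\,Q(\kappa_*,W)\Big|\le t\Big\}.
\]
Steps 2--4 show that, as $t\downarrow0$,
\begin{equation}\label{eq:mod}
\varpi(t)\le C\{\log(1/t)\}^{-c}\quad\text{if }\lambda<1,\qquad\quad\varpi(t)\to0\quad\text{if }\lambda=1 .
\end{equation}

\paragraph{Step 2: a differential identity.}
Let $e_1,\dots,e_4$ be the coordinate vectors, and write $I-W_*=\sum_ie_iu_i'$. Fix $i$ and order the other three indices cyclically, with successor $k^+$ and predecessor $k^-$. Set
\[
v_k=e_{k^+}-e_{k^-},\qquad m_k=e_i-e_{k^+},\qquad A_i=\sum_{k\ne i}e_kv_k' .
\]
The matrix $A_i$ is antisymmetric, has rank two, and belongs to $\mathcal T$.

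Let $\partial[N]$ denote differentiation with respect to $B$ in the direction $N$. For any vectors $u$ and $v$,
\[
\partial[e_iu']\,\partial[e_kv']\,G=p(x)\,(\partial_i\partial_kf)(By-x)\,(u'y)(v'y),
\]
which is symmetric in $(u,v)$. This is John's equation. Writing $u_i=m_k+(u_i-m_k)$ in the $k$th term gives
\begin{equation}\label{eq:john}
\partial[A_i]\,\partial[e_iu_i']\,G=\sum_{k\neq i}\Big\{\partial[e_iv_k']\,\partial[e_km_k']+\partial[e_i(u_i-m_k)']\,\partial[e_kv_k']\Big\}G .
\end{equation}
All four directions on the right have zero diagonal and zero row sums, so they belong to $\mathcal T$. This is where groups of four are used.

\paragraph{Step 3: integrability along the line $B_*+\tau A_i$.}
For complex $B$, we have $|G(B)|^2/q_*=C\exp(-\lambda^2\mathcal Q/2)$, where
\[
\mathcal Q=\lambda^{-2}\|x\|^2+2\|(\operatorname{Re}B)y-x\|^2-2\|(\operatorname{Im}B)y\|^2-\|B_*y-x\|^2 .
\]
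On the open set of matrices where $\mathcal Q$ is positive definite in $(x,y)$, Gaussian domination makes $G$ a holomorphic map into the complexification of $\mathcal H$. This set contains $B_*$ for every $\lambda>0$.

Take $B=B_*+\tau A_i$ with $\tau$ real, and put $a=B_*y$ and $z=\tau A_iy$. The matrix $B_*$ is symmetric and invertible. It acts as a scalar on $\mathbf 1^\perp$, which contains the range of $A_i$. Antisymmetry of $A_i$ therefore gives $a'z=0$. Expanding the squares,
\begin{equation}\label{eq:quad}
\mathcal Q=(\lambda^{-2}-1)\|x\|^2+2\|x-z-a/2\|^2+\|a\|^2/2 .
\end{equation}
The threshold comes from the sign of the first term.

If $\lambda<1$, then $\mathcal Q\ge c(\|x\|^2+\|y\|^2+\|z\|^2)$ uniformly in real $\tau$. For small $\delta_1>0$, let
\[
\mathcal D=\{\tau\in\mathbb C:|\operatorname{Im}\tau|<\delta_1(1+|\operatorname{Re}\tau|)\}.
\]
Consider $B_*+\tau A_i+N$ with $\tau\in\mathcal D$ and complex $N$ such that $\|N\|_{\op}<\delta_1$. Compared with $B_*+(\operatorname{Re}\tau)A_i$, the form $\mathcal Q$ changes by at most $C\delta_1(\|x\|^2+\|y\|^2+\|z\|^2)$, where now $z=(\operatorname{Re}\tau)A_iy$. The lower bound on $\mathcal Q$ thus persists. Since $A_i$ has rank two, integration gives
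\begin{equation}\label{eq:Gdecay}
\|G(B_*+\tau A_i+N)\|_{\mathcal H}\le\frac{C}{1+|\tau|},\qquad\tau\in\mathcal D,\quad\|N\|_{\op}<\delta_1 .
\end{equation}
These matrices serve only for analytic continuation and need not belong to the model.

\paragraph{Step 4: proof of \eqref{eq:mod}.}
Take $\varphi$ as in the definition of $\varpi(t)$. Put $\Phi(B)=\int\varphi\,G(B)$ and $g_i(\tau)=(\partial[e_iu_i']\Phi)(B_*+\tau A_i)$. Because $\kappa_*\neq0$, the constraint on $\varphi$ gives $|\Phi|\le Ct$ on a fixed neighborhood of $B_*$ in $B_*+\mathcal T$. The product rule gives
\begin{equation}\label{eq:red}
\int\varphi\dot Q=\det(B_*)\sum_{i=1}^4g_i(0)+O(t).
\end{equation}
The third derivatives of $\Phi$ are bounded near $B_*$, uniformly in $\varphi$. Second differences with step $t^{1/3}$ show that its second derivatives along $\mathcal T$ are $O(t^{1/3})$ on a smaller neighborhood in $B_*+\mathcal T$. By \eqref{eq:john}, there is a fixed $\delta_2\in(0,1/2)$ such that
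\begin{equation}\label{eq:small}
|g_i(\tau)-g_i(0)|\le Ct^{1/3},\qquad\tau\in\mathcal I=[0,\delta_2].
\end{equation}

\emph{Case $\lambda<1$.} By \eqref{eq:Gdecay} and Cauchy's estimate in $N$, the function $g_i$ is holomorphic on $\mathcal D$, with $|g_i(\tau)|\le C/(1+|\tau|)$. Let $\mathfrak h(\tau)$ be the harmonic measure of $\mathcal I$ in $\mathcal D\setminus\mathcal I$. The two-constants theorem \citep[Section 4.3]{Ransford1995} states that a holomorphic function bounded by $1$ on $\mathcal D$ and by $\epsilon\le1$ on $\mathcal I$ is bounded by $\epsilon^{\mathfrak h(\tau)}$ at $\tau$.

For real $\tau\ge1$, the disc of radius $c\tau$ about $\tau$ lies in $\mathcal D\setminus\mathcal I$. Harnack's inequality along a chain of $O(1+\log\tau)$ such discs gives $\mathfrak h(\tau)\ge c\tau^{-b}$ for some $b>0$. Applying the theorem to a fixed multiple of $g_i-g_i(0)$ and using \eqref{eq:small}, for small $t$,
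\[
|g_i(0)|\le C/\tau+C\exp\{-c\tau^{-b}\log(1/t)\}.
\]
Choosing $\tau=\{\log(1/t)\}^{1/(2b)}$ and using \eqref{eq:red} proves the first part of \eqref{eq:mod}.

\emph{Case $\lambda=1$.} By weak compactness of the unit ball of $L^2(q_*)$, it suffices to show $\varpi(0)=0$. The form \eqref{eq:quad} is positive definite for each real $\tau$, so $g_i$ is real analytic on $\mathbb R$. When $t=0$, it is constant near zero by \eqref{eq:john}, and hence constant on $\mathbb R$. Put $w=x-z-a/2$, so that $By-x=a/2-w$. Then \eqref{eq:quad} gives
\[
\big|\partial[e_iu_i']G(B_*+\tau A_i)\big|^2/q_*\le C(\|w\|^2+\|y\|^2)^2e^{-c(\|w\|^2+\|y\|^2)} .
\]
The integral of the right side over $(x,y)$ does not depend on $\tau$. Its integral over any fixed compact set tends to zero as $\tau\to\infty$, because $\|w\|\to\infty$ whenever $A_iy\ne0$. So these derivatives converge weakly to zero in $\mathcal H$. It follows that $g_i(0)=\lim_{\tau\to\infty}g_i(\tau)=0$, and \eqref{eq:red} gives $\varpi(0)=0$.

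\paragraph{Step 5: two priors.}
Let $\lambda\le1$ and $\Lambda=n^{1/4}$. Consider the convex set of functions $\int Q(\kappa_*,W)\,\nu(dW)$, where $\nu$ is a finitely supported signed measure on $\mathcal V$ with total variation $\|\nu\|\le\Lambda$. By separation in $\mathcal H$, the distance from $\dot Q$ to this set is
\[
\sup_{\int\varphi^2q_*\le1}\Big\{\int\varphi\dot Q-\Lambda\sup_{W\in\mathcal V}\Big|\int\varphi\,Q(\kappa_*,W)\Big|\Big\}\le\varpi(\|\dot Q\|_{\mathcal H}/\Lambda).
\]
Some such $\nu$ therefore approximates $\dot Q$ within $\epsilon_n=\varpi(\|\dot Q\|_{\mathcal H}/\Lambda)+1/\log n$. Since $\int\dot Q=0$ and $|\int g|\le\|g\|_{\mathcal H}$, it satisfies $|\nu(\mathcal V)|\le\epsilon_n$. Subtracting the point mass $\nu(\mathcal V)\delta_{W_*}$ gives, for large $n$, a measure with
\[
\nu(\mathcal V)=0,\qquad\|\nu\|\le2\Lambda,\qquad\Big\|\dot Q-\int Q(\kappa_*,W)\,\nu(dW)\Big\|_{\mathcal H}\le2\epsilon_n .
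\]

Let $t_n=c_*/(\epsilon_n\sqrt n)$ for a small constant $c_*$, so that $t_n\Lambda=o(\epsilon_n)$. Define the probability measures
\[
\Pi_1=(1-t_n\|\nu\|)\delta_{W_*}+t_n|\nu|,\qquad\Pi_0=\Pi_1+t_n\nu .
\]
Under hypothesis $j\in\{0,1\}$, let $\kappa=\kappa_*+jt_n$ and draw the blocks independently from $\Pi_j$. These are priors on $\mathcal G_n(\lambda)$. The groups are then independent, with density $q_j=\int Q(\kappa_*+jt_n,W)\,\Pi_j(dW)$. Because $Q$ is smooth in $\mathcal H$ near $(\kappa_*,W_*)$,
\[
\|q_1-q_0\|_{\mathcal H}\le t_n\Big\|\dot Q-\int Q(\kappa_*,W)\,\nu(dW)\Big\|_{\mathcal H}+Ct_n^2(1+\|\nu\|)\le\frac{Cc_*}{\sqrt n}.
\]
For large $n$ we have $q_0\ge q_*/2$, so the chi-square divergence of $q_1$ from $q_0$ is at most $Cc_*^2/n$. For the $n/4$ groups together it is at most $e^{Cc_*^2}-1$. Choose $c_*$ so that the total variation distance is at most $1/2$. Then the two error probabilities of any test sum to at least $1/2$.

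The two values of $\rho$ differ by at least $ct_n$. Testing by whichever value is nearer to a given estimator therefore yields
\[
\mathcal R_n(\lambda)\ge ct_n^2\ge\frac{c}{n\epsilon_n^2}.
\]
By \eqref{eq:mod}, $\epsilon_n\to0$ when $\lambda=1$, and $\epsilon_n\le C(\log n)^{-c}$ when $\lambda<1$. Finally, for $\lambda>1$ the same comparison with $\nu=0$ and $t_n=c_*/\sqrt n$ gives $\mathcal R_n(\lambda)\ge c/n$. \hfill$\square$

\end{document}
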